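# Mini-batches make regularized linear autoencoders spin

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-uniform $\ell_2$ regularization makes the ordered principal components the only local minima of a linear autoencoder, but it holds the latent rotation in place only weakly. We ask whether this hold survives mini-batch training. We show that mini-batches exert a constant torque on the latent space, and compute it for every finite-state Markov ordering of the batches. It is generically nonzero for a fixed order and for sampling with replacement. With uniform weight decay, the weights then converge if and only if the learning rates are square-summable. With non-uniform penalties, there is a critical learning rate above which the representation does not settle. Well above it, and for small weight decay, the regularizer still selects a representation, but a different one: the hidden units pair up, and each pair rotates in an invariant plane of the torque. Reshuffling, or reversing the order in alternate epochs, cancels the torque.

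## 1 Introduction

Linear autoencoders (LAEs) are among the few models in which convergence of a representation can be studied separately from convergence of the loss. Uniform weight decay determines the optimal weights up to an orthogonal transformation of the latent space [2]. Bao et al. [1] remove this freedom by giving each hidden unit its own penalty. Every local minimum then consists of the ordered principal directions. They also show that the loss is nearly flat along latent rotations, so full-batch gradient descent aligns the units slowly.

A weak restoring force can be overpowered by another force. Does mini-batch training supply one? At first sight it does not. With uniform penalties every mini-batch loss is rotation invariant, so no mini-batch gradient has a component along a rotation. However, a loop of steps that are each orthogonal to all rotations can still produce a net rotation, as a falling cat demonstrates. Mini-batch gradients drive the weights around such loops.

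We prove that the resulting rotation is systematic. At learning rate $\eta$ it amounts to $\eta^2\Omega$ per step, where the skew-symmetric matrix $\Omega$ depends on the data and on its order. Penalties that differ by $\varepsilon$ pull back at a rate of order $\eta\varepsilon$. The ratio $\varepsilon/\eta$ therefore decides which representation is learned, while the loss is nearly optimal at every ratio.

This paper makes four contributions. 1) We derive the equation that governs the latent rotation, with an explicit torque (Section 4). 2) We determine which learning rate schedules make the weights converge under uniform weight decay (Section 5). 3) We give a learning rate above which the non-uniform regularizer cannot hold the representation, and show that it is sharp for two hidden units (Section 6.1). 4) We identify, in every latent dimension and from random initialization, what is learned in place of the principal components (Section 6.2).

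## 2 Preliminaries

Let $X\in\mathbb R^{m\times n}$, and suppose that $\Sigma=\frac1nXX^\top$ has eigenvalues $\sigma_1^2>\dots>\sigma_m^2>0$. We work in its eigenbasis. Let $2\le k<m$, let $U$ hold the top $k$ eigenvectors, and put $S=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$. We collect the encoder and decoder in $\theta=[W_1,\ W_2^\top]\in\mathbb R^{k\times 2m}$. All matrix norms are Frobenius norms.

A mini-batch $b$ with second moment matrix $\Sigma_b$ has loss
$$f_b(\theta)=\tfrac12\mathrm{Tr}\big((I-W_2W_1)\Sigma_b(I-W_2W_1)^\top\big)+\tfrac\lambda2\|\theta\|^2,\qquad 0<\lambda<\sigma_k^2 .$$
We write $f$ for the same loss with $\Sigma$ in place of $\Sigma_b$. Unit $i$ receives the penalty $\lambda_i=\lambda+\varepsilon e_i$, where $E=\mathrm{diag}(e_1,\dots,e_k)$ has strictly increasing entries. Up to a factor of two in the learning rate, stochastic gradient descent (SGD) on the objective of [1] is
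$$\theta_{t+1}=\theta_t-\eta_t\nabla f_{b_t}(\theta_t)-\eta_t\varepsilon E\theta_t. \tag{1}$$

**Orders.** An *order* is an irreducible finite Markov chain $(b_t)$ whose states are labelled by mini-batches. Its transition matrix is $P$, and its stationary expectation $\mathbb E$ must satisfy $\mathbb E\,\Sigma_b=\Sigma$. The order is *periodic* if its transitions are deterministic. With $B$ batches of size $n_0$ per epoch, the main examples are:

- the fixed order $1,\dots,B,1,\dots,B,\dots$;
- the flip-flop order $1,\dots,B,B,\dots,1,\dots$;
- sampling the examples with replacement;
- reshuffling in every epoch, where a state is a permutation and a position in it.

**The latent rotation.** Put $\nu_i=1-\lambda/\sigma_i^2$, $N=\mathrm{diag}(\nu_1,\dots,\nu_k)$ and $\theta_*=N^{1/2}[U^\top,\ U^\top]$. The minimizers of $f$ form the orbit $\Gamma=\mathrm O(k)\,\theta_*$ [2]. Its normal space at $\theta_*$ is $\mathcal N=\{\xi:\xi\theta_*^\top\text{ is symmetric}\}$. Near $\Gamma$ we write
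$$\theta=R(\theta_*+\xi),\qquad R\in \mathrm O(k),\quad \xi\in\mathcal N,$$
where $R$ is the orthogonal polar factor of $\theta\theta_*^\top$. Then $\|\xi\|=\mathrm{dist}(\theta,\Gamma)$ and $W_2\approx UN^{1/2}R^\top$. The ordered principal directions correspond to $R=\mathrm{diag}(\pm1)$.

**Lemma 1.** *The Hessian $H=\nabla^2f(\theta_*)$ vanishes on $\mathcal N^\perp$ and is positive definite on $\mathcal N$. From almost every $\theta_0$, the gradient flow of $f$ converges to a point $\bar R\theta_*\in\Gamma$. If $\theta_0$ has i.i.d. centered Gaussian entries, then $\bar R$ is Haar distributed.*

This follows from the landscape analysis of [2]; see Appendix A.1.

## 3 Related work

Ordered eigenvectors can be obtained from non-uniform penalties [1], nested dropout [3] or weighted trace penalties [4]. The rate analyses in [1, 4] concern exact gradients. Bao et al. also report mini-batch experiments that resemble their full-batch ones. These use widely separated penalties, so they do not conflict with our results.

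The closest general result is due to Li, Wang and Arora [5]. They derive the limiting motion of SGD along a manifold of minimizers, for independent noise and $\mathcal O(\eta^{-2})$ steps. The second term of our formula (2) is their drift, evaluated on a group orbit. Following an example of [6], they also design a noise model whose limiting flow cycles. We show that cycling is generic for the ordinary mini-batch noise of an LAE. We also cover dependent orders and exponentially long or infinite horizons, and we determine the outcome of the competition with the regularizer.

Pashakhanloo and Koulakov [7] describe the latent rotation of a linear network under SGD as a diffusion. Our with-replacement torque vanishes for Gaussian data, but where it is nonzero it is the leading effect. The scale symmetry of LAEs is studied in [8]. Circulating currents in the stationary state of SGD are discussed in [9, 10].

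The second-order dependence of an epoch on its batch order is well known [11, 12, 13], and the flip-flop order comes from [14]. Li, Milzarek and Qiu [15] prove that shuffled gradient iterates converge under a Kurdyka–Łojasiewicz condition for learning rates $t^{-\gamma}$ with $\gamma\in(\frac12,1]$. Near an isolated minimum, square-summability is not needed [16]. Theorem 2 shows that it is needed for LAEs.

Rotation by cyclic changes of shape is classical in mechanics [17, 18], and for $k=2$ our limiting equation is Adler's phase-locking equation [19]. Our proofs use the Poisson equation method [20], Brockett's cost function [21], the inertia theorem [22] and first-order averaging [23].

## 4 The torque of mini-batch training

### 4.1 An equation for the latent rotation

For matrices $u,v$ of the same shape with $k$ rows, define the skew-symmetric matrices
$$u\wedge v=uv^\top-vu^\top,\qquad \omega(u,v)_{ij}=\frac{(u\wedge v)_{ij}}{2(\nu_i+\nu_j)}.$$
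Let $g_b=\nabla f_b(\theta_*)$. These gradients lie in $\mathcal N$ and have mean zero, so there are $v_b\in\mathcal N$ with $v-Pv=g$. Let $Q$ be the stationary covariance of
$$\tilde g_{t+1}=v_{b_{t+1}}-(Pv)_{b_t}.$$
This is the long-run covariance of the gradient noise. Let $(\phi_\alpha)$ be an orthonormal eigenbasis of $H$ on $\mathcal N$, with eigenvalues $h_\alpha$. The *torque* of the order is
$$\Omega=\mathbb E\,\omega(g_b,v_b)+\frac12\sum_{\alpha,\beta}\frac{h_\alpha-h_\beta}{h_\alpha+h_\beta}\,Q_{\alpha\beta}\,\omega(\phi_\alpha,\phi_\beta). \tag{2}$$
The first term measures the area enclosed by successive gradients. The second arises because correlated noise relaxes at unequal rates.

Let $C$ have entries $c_{ij}=(\nu_i-\nu_j)/(\nu_i+\nu_j)$, and let $\circ$ denote the entrywise product. For $\mu\ge0$, let $\Psi_s$ be the flow on $\mathrm O(k)$ of
$$\dot R=R\big(\Omega+\mu\,C\circ(R^\top ER)\big). \tag{3}$$
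Put $t_0=\lceil\eta^{-5/4}\rceil$. Put $t_{\max}=\infty$ for periodic orders and $t_{\max}=\exp(\eta^{-1/20})$ for all others.

**Theorem 1 (Torque Theorem).** *Fix $\mu\ge0$ and $T,\delta>0$. Fix $\theta_0$ from which the gradient flow of $f$ converges to $\bar R\theta_*$. Run (1) with $\eta_t=\eta$ and $\varepsilon=\mu\eta$. With probability tending to one as $\eta\to0$, we have $\|R_{t_0}-\bar R\|\le\delta$, and for all $t_0\le t\le t_{\max}$,*
$$\|\xi_t\|\le\eta^{2/5},\qquad \max_{0\le j\le T/\eta^2}\big\|R_{t+j}-\Psi_{\eta^2j}(R_t)\big\|=\mathcal O(\eta^{1/5}).$$
*For a periodic order this holds surely once $\eta$ is small enough.*

*Proof (Sketch).* Invariance of $f_b$ makes one step rotate the latent space by about $\eta\,\omega(\nabla f_b,\xi)$. The displacement $\xi$ is itself built from earlier gradients. Its correlation with $g_b$ gives the first term of (2), and its covariance gives the second. The rest is a telescoping sum, a small martingale and a higher-order error. The full proof is in Appendices A.2–A.4. ∎

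The bound on $\xi_t$ keeps the objective within $\mathcal O(\eta^{4/5})$ of its minimum, whatever $R_t$ does.

### 4.2 The torque of common orders

Put $Z^b=\Sigma_b-\Sigma$. Let $\rho_l=\lambda/\sigma_l^2$ for $l\le k$, and $\rho_l=1$ for $l>k$.

**Proposition 1.**

*(a) For the fixed order,*
$$\Omega_{ij}=\frac{\sqrt{\nu_i\nu_j}}{2B(\nu_i+\nu_j)}\sum_{b<b'}\sum_{l=1}^m(\rho_i\rho_j+\rho_l^2)\big(Z^b_{il}Z^{b'}_{jl}-Z^{b'}_{il}Z^b_{jl}\big).$$

*(b) For sampling with replacement, there are weights $w_{ijl}>0$ depending only on $\Sigma$ such that*
$$\lim_{\lambda\to0}\Omega_{ij}=\frac{\sigma_i^2-\sigma_j^2}{4n_0}\sum_{l>k}w_{ijl}\,\mathbb E[x_ix_jx_l^2],$$
*where $x$ is a uniformly chosen example.*

*(c) For reshuffling and for the flip-flop order, $\Omega=0$.*

The proof is in Appendix A.6. A fixed order responds to weighted commutators of the batch covariances, and sampling with replacement responds to fourth moments. Proposition 2 below shows that both torques are generically nonzero.

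## 5 Uniform $\ell_2$ regularization

When $\mu=0$, the solutions of (3) are $Re^{s\Omega}$, so the representation turns at constant angular velocity. Decaying the learning rate need not stop it.

**Theorem 2.** *Let $\varepsilon=0$ and $\Omega\ne0$, and let $\eta_t>0$ be deterministic and non-increasing with limit zero. Almost surely on the event $\mathrm{dist}(\theta_t,\Gamma)\to0$,*
$$\theta_t\text{ converges}\iff\sum_t\eta_t^2<\infty .$$
*If $\eta_t=\eta(t+1)^{-\gamma}$ with $0<\gamma\le1$, then for almost every $\theta_0$ this event has probability tending to one as $\eta\to0$.*

The proof is in Appendix A.5. Under the schedule $\eta/\sqrt{t+1}$, the loss and the product $W_2W_1$ converge to their optimal values, but the representation does not converge.

The equivalence does not rely on the model being linear. It holds for any smooth $\mathrm O(k)$-invariant losses on $\mathbb R^{k\times d}$, at a local minimum $\theta_*$ of rank $k$ whose Hessian is positive definite on $\mathcal N$. In that setting $\omega(u,v)$ is the solution $a$ of $aG+Ga=u\wedge v$, with $G=\theta_*\theta_*^\top$.

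## 6 Non-uniform $\ell_2$ regularization

Near $R=I$, the regularizer restores the $(i,j)$ plane at rate $\eta\,c_{ij}(\lambda_j-\lambda_i)$ per step. This is $\eta$ times the rotation curvature found in [1]. Throughout this section $\eta_t=\eta$ and $\varepsilon=\mu\eta$, with $\mu>0$ fixed as $\eta\to0$.

### 6.1 A critical learning rate

For $\Omega\neq0$, define
$$\eta_c=\frac{\lambda_k-\lambda_1}{2}\,\min_{i<j}\frac{c_{ij}}{|\Omega_{ij}|}.$$
The ratio $\eta/\eta_c$ depends on $\mu$ but not on $\eta$.

**Theorem 3.**

*(a) Let $\eta/\eta_c>1$, and let $\theta_0$ be as in Theorem 1. There are $T,\delta_0>0$ such that, with probability tending to one,*
$$\|R_{t+\lfloor T/\eta^2\rfloor}-R_t\|\ge\delta_0\quad\text{for all }t_0\le t\le t_{\max}.$$
*In particular, under the fixed order and for small $\eta$, the weights at the ends of epochs do not converge.*

*(b) Let $k=2$ and $\eta/\eta_c<1$, and let $\theta_0$ be Gaussian as in Lemma 1. For every $\delta>0$ there is $T$ such that the following holds for small $\eta$, with probability at least $1-\delta$. For all $T/\eta^2\le t\le t_{\max}$, the matrix $R_t$ is within $\delta$ of $\mathrm{diag}(\pm1)$ times a rotation through an angle of size $\frac12\arcsin(\eta/\eta_c)$.*

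The proof is in Appendix A.7. Since $c_{ij}=\tanh(\frac12\log\frac{\nu_i}{\nu_j})$, some $c_{i,i+1}$ is at most $\log(\nu_1/\nu_k)/(2k-2)$. The small coefficients that slow down full-batch training thus also enter the critical learning rate.

### 6.2 Recovery of ordered spin planes

The nonzero eigenvalues of $\Omega$ come in pairs $\pm\mathrm i\vartheta_p$. When there are $\lfloor k/2\rfloor$ distinct pairs, $\mathbb R^k$ splits uniquely into orthogonal invariant planes, together with the line $\ker\Omega$ if $k$ is odd. We call these subspaces $V_1,\dots,V_{\lceil k/2\rceil}$ the *spin planes*. With $\Pi_p$ the projection onto $V_p$, put
$$\bar c_{pq}=\sum_{i,j}c_{ij}\,\frac{(\Pi_p)_{ii}}{\dim V_p}\,\frac{(\Pi_q)_{jj}}{\dim V_q}=-\bar c_{qp}.$$

**Assumption 1.** (i) There are $\lfloor k/2\rfloor$ frequencies, and $\sum_pn_p\vartheta_p\ne0$ for all integers $n_p$ with $0<\sum_p|n_p|\le4$. (ii) The spin planes can be numbered so that $\bar c_{pq}>0$ whenever $p<q$.

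**Proposition 2.** *Consider the fixed order with $B\ge2k+\lceil m/n_0\rceil$, or sampling with replacement with $n\ge m+k^2$. For Lebesgue-almost every $X$, Assumption 1 holds for all sufficiently small $\lambda$. Moreover, $\Omega\ne0$ for all $\lambda$ outside a discrete subset of $(0,\sigma_k^2)$.*

The proof is in Appendix A.8. Use the numbering in (ii), and call $R$ *sorted* if its first $\dim V_1$ rows span $V_1$, its next $\dim V_2$ rows span $V_2$, and so on.

**Theorem 4 (Recovery Theorem).** *Let $\theta_0$ be Gaussian as in Lemma 1, and let $\delta>0$. There are $T,\mu_-,\mu_+>0$ such that, for each fixed $\mu>0$ and all small enough $\eta$, the following hold with probability at least $1-\delta$, simultaneously for all $T/(\varepsilon\eta)\le t\le t_{\max}$.*

*(a) If $\mu>\mu_+$, or if $\Omega=0$, then $R_t$ is within $\delta$ of $\mathrm{diag}(\pm1)$.*

*(b) If $\mu<\mu_-$ and Assumption 1 holds, then $R_t$ is within $\delta$ of a sorted matrix, and*
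$$\|R_{t+j}-R_te^{\eta^2j\Omega}\|\le\delta\quad\text{for }0\le j\le1/(\delta\eta^2).$$

*Proof (Sketch).* For small $\mu$ the spin is fast compared with the regularizer, so we average (3) in the rotating frame. Averaging replaces the mask $c_{ij}$ by the block mask $\bar c_{pq}$, up to terms that leave a block Brockett function unchanged. That function increases along the averaged flow, and its only local maxima are the sorted matrices. For large $\mu$ the same argument applies with the coordinate axes as blocks. The full proof is in Appendix A.7. ∎

In case (b), units with neighbouring penalties pair up, and their decoder columns sweep an ellipse in the plane $UN^{1/2}V_p$. Under the fixed order they do so forever. These planes are not determined by $\Sigma$. Appendix A.8 shows that, among datasets with a given $\Sigma$, the fixed-order limit $\lim_{\lambda\to0}\Omega$ takes every sufficiently small skew-symmetric value.

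### 6.3 Removing the torque

Proposition 1(c) and Theorem 4(a) give a remedy that costs nothing. With reshuffling or the flip-flop order, the ordered principal directions are recovered for every fixed $\mu>0$. Reading the same batches backwards in alternate epochs is thus enough to change which representation is learned.

## 7 Conclusion

Weak symmetry breaking slows down full-batch training. Under mini-batches it can change the result, because the regularizer has to compete with a torque. We computed this torque and identified the representation selected on each side of the competition.

Our results are asymptotic in the learning rate, and their constants depend on the data and on $k$. They concern plain SGD, and we have not run experiments. We leave open the behaviour at intermediate $\mu$ for $k\ge3$, the case in which Assumption 1(ii) fails, and the higher-order torque of reshuffling.

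## A Deferred proofs

Implicit constants do not depend on $t$ or on the learning rates. In A.2 and A.3 the sequence $\eta_t$ is small and non-increasing, and the last term of (1) is $-\mu\eta_t^2E\theta_t$. This covers both Theorem 1 and Theorem 2. We write $\Delta\eta_t=\eta_t-\eta_{t+1}$. Martingales refer to the filtration generated by $(b_t)$, so all martingale differences vanish for a periodic order.

### A.1 Proof of Lemma 1

With $W=W_2W_1$,
$$f=\tfrac12\mathrm{Tr}(W\Sigma W^\top)-\mathrm{Tr}\big(W(\Sigma-\lambda I)\big)+\tfrac\lambda2\|W_1-W_2^\top\|^2+\text{const}.$$
For $l>k$, negating column $l$ of $W_1$ and row $l$ of $W_2$ preserves $f$ and fixes $\theta_*$. Hence $H$ has one block for the first $k$ input coordinates and one block for each $l>k$.

In the first block, perturb $W_1$ and $W_2^\top$ by $k\times k$ matrices $A_1$ and $A_2$. The quadratic term of $f$ is
$$\tfrac12\|(N^{1/2}A_1+A_2^\top N^{1/2})S\|^2+\tfrac\lambda2\|A_1-A_2\|^2 .$$
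It vanishes exactly when $A_1=A_2=aN^{1/2}$ with $a$ skew-symmetric, that is, on $\mathcal N^\perp$.

Block $l$ splits into $2\times2$ blocks acting on $\xi_{il}=((W_1)_{il},(W_2)_{li})$:
$$H_{il}=\begin{pmatrix}\sigma_l^2\nu_i+\lambda&-\sigma_l^2\\-\sigma_l^2&\sigma_i^2\end{pmatrix},\qquad\det H_{il}=(\sigma_i^2-\sigma_l^2)(\sigma_l^2+\lambda). \tag{4}$$
These are positive definite for $i\le k<l$, which proves the first claim.

By the Landscape Theorem of [2], every critical point has the following form after an orthogonal change of latent basis. We have $W_1=W_2^\top$, and each row is either zero or $(1-\lambda/\sigma_i^2)^{1/2}$ times the $i$-th coordinate vector, with distinct indices $i$.

At a critical point outside $\Gamma$, some $l\le k$ is unused, and some row is zero or has index $i>k$. The Hessian block of that row and coordinate $l$ has determinant $\lambda^2-\sigma_l^4$ in the first case, and the determinant in (4) in the second. Both are negative, so the point is a strict saddle.

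Gradient flow of a coercive analytic function converges to a critical point, by Łojasiewicz's theorem. The initial points attracted to strict saddles form a null set [24]. Finally, the flow commutes with $\mathrm O(k)$ and the Gaussian law is invariant, so $\bar R$ is Haar distributed. ∎

### A.2 Reaching the orbit

Let $\psi_b(z)$ be smooth with $\mathbb E\,\psi_b(z)=0$. Choose $\hat\psi$, depending linearly on $\psi$, with $\hat\psi-P\hat\psi=\psi$. For any adapted sequence $z_t$,
$$\begin{aligned}\psi_{b_t}(z_t)={}&\big[\hat\psi_{b_t}(z_t)-\hat\psi_{b_{t+1}}(z_{t+1})\big]+\big[\hat\psi_{b_{t+1}}(z_t)-(P\hat\psi)_{b_t}(z_t)\big]\\&+\big[\hat\psi_{b_{t+1}}(z_{t+1})-\hat\psi_{b_{t+1}}(z_t)\big].\end{aligned}\tag{5}$$
The first bracket telescopes, and the second is a martingale difference.

**Lemma 2.** *Let $\theta_0$ be as in Theorem 1, and let $\delta>0$. The following hold with probability tending to one as $\eta\to0$, and surely for small $\eta$ if the order is periodic.*

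*(i) If $\eta_t=\eta$, then $\|\theta_{t_0}-\bar R\theta_*\|\le\delta$, and $\|\xi_t\|\le\eta^{2/5}$ for $t_0\le t\le2t_{\max}$.*

*(ii) If $\eta_t=\eta(t+1)^{-\gamma}$ with $0<\gamma\le1$, then $\mathrm{dist}(\theta_t,\Gamma)\to0$.*

*Proof.* Consider a window of steps that begins at time $t$ in a fixed compact set, and whose learning rates have a bounded sum. Stop the iterates if they move distance one from the gradient flow started at $\theta_t$. Apply (5) to $\psi_b(\theta,\eta)=\eta(\nabla f_b-\nabla f)(\theta)$.

Over the window, the first and third brackets sum to $\mathcal O(\eta_t)$. So do the non-uniform penalty and the Euler discretization errors. The squared bounds on the martingale differences also sum to $\mathcal O(\eta_t)$. Azuma's maximal inequality and Grönwall's inequality then show that the iterates stay within $\mathcal O(\eta_t^{9/20})$ of the flow, except with conditional probability $\mathcal O(\exp(-c\,\eta_t^{-1/10}))$ for some $c>0$. In particular, they are not stopped. Summed over the times in (i) or (ii), these failure probabilities tend to zero with $\eta$. For a periodic order there are no failures.

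By Lemma 1, there is a tube around $\Gamma$ in which the flow halves the distance to $\Gamma$ within a fixed time $\tau$, and moves by at most a constant times that distance. Take $\delta'$ small. Choose the first window long enough for the flow to come within $\delta'$ of $\bar R\theta_*$. Give each later window a total learning rate in $[\tau,\tau+1]$.

Let $\ell_j$ be the distance to $\Gamma$ at the start of window $j$, and $\eta_{(j)}$ the learning rate there. By induction the iterates remain in the tube, and
$$\ell_{j+1}\le\tfrac12\ell_j+\mathcal O(\eta_{(j)}^{9/20}).$$
Within window $j$ they move by $\mathcal O(\ell_j+\eta_{(j)}^{9/20})$.

In case (ii) there are infinitely many windows, so the distance tends to zero. In case (i) there are $\Theta(\eta^{-1/4})$ windows before $t_0$. The total movement between the first window and $t_0$ is therefore $\mathcal O(\delta'+\eta^{1/5})$. After $t_0$ the distance is $\mathcal O(\eta^{9/20})$, which is below $\eta^{2/5}$ for small $\eta$. ∎

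### A.3 The rotation produced by one step

Work in a small fixed tube around $\Gamma$, and put $r_t=\|\xi_t\|+\eta_t$. Call a sequence *negligible* if it equals $y_{t+1}-y_t+d_{t+1}+\chi_t$, where $y_t$ is adapted, $d_{t+1}$ is a martingale difference, and
$$y_t=\mathcal O(r_t^2),\qquad d_{t+1}=\mathcal O(\eta_tr_t),\qquad\chi_t=\mathcal O(\eta_tr_t^3+\eta_t^2r_t+\Delta\eta_t).$$
We write $\simeq$ for equality up to a negligible sequence, and $\xi_\alpha=\langle\xi,\phi_\alpha\rangle$.

**Lemma 3.** *While the iterates remain in the tube,*
$$\eta_t\,\xi_{t,\alpha}\xi_{t,\beta}\simeq\eta_t^2\frac{Q_{\alpha\beta}}{h_\alpha+h_\beta}, \tag{6}$$
$$R_{t+1}-R_t\simeq\eta_t^2R_t\big(\Omega+\mu\,C\circ(R_t^\top ER_t)\big). \tag{7}$$

*Proof.* We drop the index $t$ where possible.

*Step 1: expansion of the update.* Put $\varphi=\theta_*+\xi$ and $M=R^\top ER$. The matrix $G_\xi=\varphi\theta_*^\top$ is symmetric positive definite, and $G_0=2N$. By equivariance,
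$$R_t^\top\theta_{t+1}=\varphi+u,\qquad u=-\eta\nabla f_b(\varphi)-\mu\eta^2M\varphi .$$
Thus $R_{t+1}=R_t(I+a)$, where $I+a$ is the orthogonal polar factor of $G_\xi+u\theta_*^\top$.

Invariance of $f_b$ gives $\nabla f_b(\varphi)\wedge\varphi=0$. Therefore
$$u\wedge\theta_*=\eta\,\nabla f_b(\varphi)\wedge\xi-\mu\eta^2(MG_\xi-G_\xi M)=\mathcal O(\eta r).$$
Write $L_G(a)=aG+Ga$. If $G$ is symmetric and near $G_0$, and $K$ is small and skew-symmetric, the polar factor of $G+K$ is $I+L_G^{-1}(2K)+\mathcal O(\|K\|^2)$. In our case $2K=u\wedge\theta_*$ and $G=G_\xi+\mathcal O(\eta)$. Hence $a=\mathcal O(\eta r)$, and
$$a=\eta F_b(\xi)+\mu\eta^2\,C\circ M+\mathcal O(\eta^2r),\qquad F_b(\xi)=L_{G_\xi}^{-1}\big(\nabla f_b(\varphi)\wedge\xi\big). \tag{8}$$
Taylor expansion gives $F_b(\xi)=\omega(g_b,\xi)+F_b^{(2)}(\xi)+\mathcal O(r^3)$, with $F^{(2)}_b$ a quadratic form. Since $\mathbb E\nabla f_b(\varphi)=H\xi+\mathcal O(\|\xi\|^2)$, we have $\mathbb E F_b^{(2)}(\xi)=\omega(H\xi,\xi)$.

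Next, $\xi_{t+1}=\xi+u+a^\top(\theta_*+\xi+u)$. Apply the orthogonal projection $\Pi$ onto $\mathcal N$. It annihilates skew-symmetric multiples of $\theta_*$, and $a+a^\top=-a^\top a$. With $H_b=\nabla^2f_b(\theta_*)$, we obtain
$$\xi_{t+1}=\xi-\eta g_b-\eta\Pi H_b\xi+\mathcal O(\eta r^2+\eta^2). \tag{9}$$
In particular, $r_{t+1}=\mathcal O(r_t)$.

*Step 2: averaging over the order.* Apply (5) with $z=(\xi,\eta)$. Suppose that $\psi_b$ has mean zero and equals either $\eta^2$ times a constant or $\eta$ times a quadratic form in $\xi$. Then the three brackets obey the bounds for $y$, $d$ and $\chi$. So any term of these two types can be replaced by its mean over $b$. The same holds for $\eta^2$ times a function of $(b_t,b_{t+1})$, after we subtract its conditional mean.

For $\psi_b=\eta\,\omega(g_b,\xi)$ we can take $\hat\psi_b=\eta\,\omega(v_b,\xi)$. The first two brackets are again negligible. By (9), the third equals
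$$\eta^2\omega(g_{b_t},v_{b_{t+1}})+\mathcal O(\eta^2r+\Delta\eta).$$
Since $Pv=v-g$ and $\omega(g_b,g_b)=0$, the stationary mean of $\omega(g_{b_t},v_{b_{t+1}})$ is $\mathbb E\,\omega(g_b,v_b)$. Thus (8) becomes
$$a\simeq\eta^2\,\mathbb E\,\omega(g_b,v_b)+\eta\,\omega(H\xi,\xi)+\mu\eta^2\,C\circ M. \tag{10}$$

*Step 3: the covariance of $\xi$.* Put $\zeta_t=\xi_t-\eta_tv_{b_t}$. By (9),
$$\zeta_{t+1}=\zeta_t-\eta\tilde g_{t+1}-\eta\Pi H_b\xi+\mathcal O(\eta r^2+\eta^2+\Delta\eta).$$
Up to an error $\mathcal O(\eta r^3+\eta^2r+\Delta\eta)$, the increment of $\zeta_\alpha\zeta_\beta$ is therefore
$$-\eta(\zeta_\alpha\tilde g_\beta+\zeta_\beta\tilde g_\alpha)-\eta\big(\xi_\alpha(H_b\xi)_\beta+\xi_\beta(H_b\xi)_\alpha\big)+\eta^2\tilde g_\alpha\tilde g_\beta .$$
The increment itself is negligible, because $\zeta_\alpha\zeta_\beta=\mathcal O(r^2)$. The first displayed term is a martingale difference of size $\mathcal O(\eta r)$. Step 2 replaces the other two by $-\eta(h_\alpha+h_\beta)\xi_\alpha\xi_\beta+\eta^2Q_{\alpha\beta}$. This proves (6).

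*Step 4: conclusion.* By (6),
$$\eta\,\omega(H\xi,\xi)\simeq\eta^2\sum_{\alpha,\beta}\frac{h_\alpha}{h_\alpha+h_\beta}Q_{\alpha\beta}\,\omega(\phi_\alpha,\phi_\beta).$$
Since $\omega$ is antisymmetric and $Q$ is symmetric, this sum is the second term of (2). So (10) gives $a\simeq\eta^2(\Omega+\mu\,C\circ M)$.

Multiplication by $R_t$ preserves negligibility, because
$$R_t(y_{t+1}-y_t)=R_{t+1}y_{t+1}-R_ty_t+\mathcal O(\eta r^3).$$
This proves (7). ∎

### A.4 Proof of the Torque Theorem

Lemma 2(i) gives the claims about $R_{t_0}$ and $\xi_t$. In particular, $r_t\le2\eta^{2/5}$.

Sum (7) over at most $T/\eta^2$ consecutive steps. The terms $y$ contribute $\mathcal O(\eta^{4/5})$, and the terms $\chi$ contribute $\mathcal O(\eta^{1/5})$. Multiply each $d_{t+1}$ by the indicator of $r_t\le2\eta^{2/5}$. This changes nothing on the event of Lemma 2, and gives martingale differences of size $\mathcal O(\eta^{7/5})$.

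By Azuma's maximal inequality, their partial sums stay below $\eta^{1/5}$ except with probability $\mathcal O(\exp(-c\,\eta^{-2/5}))$. A union bound covers all starting times $t\le t_{\max}$. For periodic orders no union bound is needed.

Hence $R_{t+j}$ satisfies the summed Euler scheme for (3), with step $\eta^2$, up to an error $\mathcal O(\eta^{1/5})$. Grönwall's inequality completes the proof. ∎

### A.5 Proof of Theorem 2

The last claim follows from Lemma 1 and Lemma 2(ii). For the equivalence, it suffices to fix a large $t_1$ and work on the event that the iterates stay in the tube from $t_1$ on and $r_t\to0$. Outside the tube we set the martingale differences to zero. Put $A_t=\sum_{s\le t}\eta_s^2$.

Every martingale difference in Lemma 3 is $\mathcal O(\eta_t)$. If $A_\infty<\infty$, its series converges almost surely. Otherwise $\sum_t\eta_t^2/A_t^2<\infty$, and Kronecker's lemma shows that its partial sums are $o(A_t)$ almost surely. In addition, $y_t\to0$ and
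$$\|\chi_t\|\le o(1)\big(\eta_t\|\xi_t\|^2+\eta_t^2\big)+\mathcal O(\Delta\eta_t).$$

Sum (6) over $\alpha=\beta$ and over time, and absorb the $o(1)$ term into the left side. This gives $\sum_{s=t_1}^t\eta_s\|\xi_s\|^2=\mathcal O(A_t)$, with a random constant. So the negligible sequence in (7) has a convergent sum if $A_\infty<\infty$, and partial sums $o(A_t)$ otherwise.

If $A_\infty<\infty$, then (7) shows that $R_t$ converges, and hence so does $\theta_t$. If $A_\infty=\infty$ and $R_t\to R_\infty$, then (7) gives
$$(R_{t+1}-R_{t_1})/A_t\to R_\infty\Omega\ne0.$$
This is impossible, because $R_t$ is bounded. ∎

### A.6 Proof of Proposition 1

At $\theta_*$ we have $I-W_2W_1=\mathrm{diag}(\rho_l)$. Differentiating $f_b-f$ shows that the $(i,l)$ entries of the two halves of $g_b$ are
$$-\sqrt{\nu_i}\,Z^b_{il}\,(\rho_i,\ \rho_l). \tag{11}$$

Suppose that the order consists of epochs that each use all the data once. Take $v$ to be the sum of the gradients $g$ remaining in the current epoch, including the present one. Then $v=0$ at the start of every epoch, $v-Pv=g$, and $\tilde g=0$. So $\Omega$ is the average over epochs of
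$$\frac1B\sum_{b<b'}\omega(g_b,g_{b'}).$$
Together with (11), this gives (a). Reversing an epoch negates the sum, which gives (c).

For sampling with replacement, $v=g$. The first term of (2) vanishes, and $Q=\mathrm{Cov}(g_b)$. By Step 4 of A.3, $\Omega$ is the mean of $\omega(H\xi,\xi)$ for a centered $\xi$ with covariance
$$\int_0^\infty e^{-sH}Qe^{-sH}\,ds. \tag{12}$$
The product $\wedge$ does not couple different input coordinates, so the blocks of A.1 contribute separately.

In the first block, the entries (11) are $\mathcal O(\lambda)$, and the ratios in (2) are bounded by one. Its contribution is therefore $\mathcal O(\lambda^2)$.

Block $l>k$ contributes $\xi_{il}^\top(H_{il}-H_{jl})\xi_{jl}$ to $(H\xi\wedge\xi)_{ij}$. The matrices (4) remain positive definite at $\lambda=0$, so we may evaluate the limit there. At $\lambda=0$,

- $H_{il}-H_{jl}=\mathrm{diag}(0,\sigma_i^2-\sigma_j^2)$;
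- the vector (11) is $(0,-Z^b_{il})$;
- $\mathbb E[Z^b_{il}Z^b_{jl}]=\mathbb E[x_ix_jx_l^2]/n_0$.

This gives (b), with
$$w_{ijl}=\int_0^\infty(e^{-sH_{il}})_{22}\,(e^{-sH_{jl}})_{22}\,ds\,\Big|_{\lambda=0}>0.\qquad∎$$

### A.7 Proofs of Theorems 3 and 4

We need two lemmas. The first transfers the long-time behaviour of a flow to paths that follow it on bounded intervals.

**Lemma 4.** *Let a smooth flow on a compact manifold have a finite set $\mathcal A$ of sinks, and let $\mathcal K$ be a compact subset of their basin. For every $\delta>0$ there are $T,\delta'>0$ with the following property. Suppose that a path starts within $\delta'$ of $\mathcal K$. Suppose also that, on every interval of length $2T$, it stays within $\delta'$ of the flow line through its position at the start of that interval. Then it is within $\delta$ of $\mathcal A$ from time $T$ on.*

*Proof.* Choose $\delta'\le\delta/2$ so that the closed $2\delta'$-neighbourhood $\mathcal K'$ of $\mathcal K\cup\mathcal A$ lies in the basin. Choose $T$ so that the flow keeps $\mathcal K'$ within $\delta'$ of $\mathcal A$ from time $T$ on. If the path lies in $\mathcal K'$ at time $s$, then it is within $2\delta'$ of $\mathcal A$ throughout $[s+T,s+2T]$. In particular it lies in $\mathcal K'$ there, and induction finishes the proof. ∎

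For the second lemma, let $\mathbb R^k=\bigoplus_pV_p$ be any orthogonal decomposition. Write $M_{pq}=\Pi_pM\Pi_q$ and $\mathbb T=\prod_p\mathrm{SO}(V_p)$.

**Lemma 5.** *Let $\mathcal C$ be a linear map from symmetric to skew-symmetric matrices that commutes with conjugation by $\mathbb T$. Suppose that, for $p<q$, the block $\mathcal C(M)_{pq}$ depends only on $M_{pq}$, and that*
$$\langle\mathcal C(M)_{pq},M_{pq}\rangle=\bar c_{pq}\|M_{pq}\|^2\quad\text{with }\bar c_{pq}>0.$$
*Then $\dot R=R\,\mathcal C(R^\top ER)$ defines a flow on $\mathrm O(k)/\mathbb T$. The classes of sorted matrices form a finite set of sinks, and their basin has full measure.*

*Proof.* The flow descends to the quotient by equivariance. Put $M=R^\top ER$, $D=\sum_pp\,\Pi_p$ and $\mathcal V=\mathrm{Tr}(DM)$. Since $\dot M=M\mathcal C(M)-\mathcal C(M)M$,
$$\dot{\mathcal V}=2\sum_{p<q}(q-p)\,\bar c_{pq}\|M_{pq}\|^2. \tag{13}$$

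The critical points of $\mathcal V$ are the points where $M$ commutes with $D$. Since the $e_i$ are distinct, each row of $R$ then lies in a single $V_p$. There are finitely many such points in the quotient. Each is an equilibrium, because $\mathcal C(M)$ is block diagonal there. By (13) and LaSalle's principle, every trajectory converges to one of them.

At a critical point, suppose that rows $i$ and $j$ lie in $V_p$ and $V_q$ with $p\ne q$. Rotating these two rows through an angle $s$ changes $\mathcal V$ by
$$-(p-q)(e_i-e_j)\sin^2s.$$
These rotations diagonalize the Hessian $\mathcal H$ of $\mathcal V$ on the quotient. So $\mathcal H$ is nondegenerate, and it is negative definite exactly at the sorted points.

The right side of (13) is at least a positive multiple of $\|\nabla\mathcal V\|^2$. The linearization $J$ of the flow at a critical point therefore satisfies $\mathcal HJ+J^\top\mathcal H\succ0$. The inertia theorem [22] states that, under this condition, $J$ has no eigenvalue on the imaginary axis, and has as many eigenvalues of positive real part as $\mathcal H$ does. Hence the sorted points are sinks, and all other equilibria have stable manifolds of positive codimension. ∎

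*Proof of Theorem 3.* For $i\ne j$ we have $|(R^\top ER)_{ij}|\le(e_k-e_1)/2$. Also, $\mu(e_k-e_1)=(\lambda_k-\lambda_1)/\eta$. So if $\eta>\eta_c$, the vector field in (3) vanishes nowhere.

By compactness, there are a small $T>0$ and $\delta_0>0$ such that $\|\Psi_T(R)-R\|\ge2\delta_0$ for all $R$. Theorem 1 gives the displayed bound in (a). The weights move only $\mathcal O(\eta)$ within an epoch, so their values at the ends of epochs cannot converge.

For $k=2$, write $R$ as $\mathrm{diag}(1,\pm1)$ times the rotation through an angle $\alpha$. Then (3) becomes
$$\dot\alpha=-\Omega_{12}-\tfrac12\mu\,c_{12}(e_2-e_1)\sin2\alpha .$$
If $\eta<\eta_c$, its sinks satisfy $|\sin2\alpha|=\eta/\eta_c$ and $\cos2\alpha>0$. They attract all but finitely many points. Part (b) follows from Lemma 1, Theorem 1 and Lemma 4. ∎

*Proof of Theorem 4.* Measure time by $\mu s$, so that step $t$ of SGD corresponds to time $\varepsilon\eta t$. In each case we first find a flow that satisfies Lemma 5 and approximates (3) on bounded intervals of this time.

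*Case (a).* Take the coordinate axes as the $V_p$, and $\mathcal C(M)=C\circ M$. Here $c_{ij}>0$ for $i<j$, and the sorted matrices are $\mathrm{diag}(\pm1)$. By Grönwall's inequality, (3) follows this flow with error $\mathcal O(\|\Omega\|/\mu)$.

*Case (b).* Take the spin planes as the $V_p$, and write $R=\tilde Re^{s\Omega}$. Then $R$ and $\tilde R$ have the same class in $\mathrm O(k)/\mathbb T$, and
$$\frac{d\tilde R}{ds}=\mu\,\tilde R\,\mathcal C_s(\tilde R^\top E\tilde R),\qquad\mathcal C_s(M)=e^{s\Omega}\big(C\circ(e^{-s\Omega}Me^{s\Omega})\big)e^{-s\Omega}.$$
The map $\mathcal C_s$ is a trigonometric polynomial in $s$. Let $\mathcal C$ be its mean, so that $\mathcal C_s-\mathcal C$ has a bounded antiderivative. Integration by parts and Grönwall's inequality show that replacing $\mathcal C_s$ by $\mathcal C$ causes an error $\mathcal O(\mu)$ for bounded $\mu s$, uniformly in the initial point.

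We now check the hypotheses of Lemma 5. Let $z_\alpha\in\mathbb C^k$ be orthonormal eigenvectors of $\Omega$, with eigenvalues $\mathrm i\vartheta_\alpha$ and with $z_{\bar\alpha}=\overline{z_\alpha}$. Write $M_{\alpha\beta}=z_\alpha^*Mz_\beta$. Taking the mean keeps the contribution of $M_{\alpha'\beta'}$ to $\mathcal C(M)_{\alpha\beta}$ only when
$$\vartheta_{\alpha'}-\vartheta_{\beta'}=\vartheta_\alpha-\vartheta_\beta.$$
By Assumption 1(i), any such equality holds identically in the frequencies. Hence $\mathcal C$ commutes with conjugation by $\mathbb T$.

Let $\alpha$ and $\beta$ belong to different spin planes $V_p$ and $V_q$. The only surviving pairs are $(\alpha',\beta')=(\alpha,\beta)$ and $(\bar\beta,\bar\alpha)$. Symmetry of $M$ gives $M_{\bar\beta\bar\alpha}=M_{\alpha\beta}$. Therefore
$$\mathcal C(M)_{\alpha\beta}=\Big(\sum_{i,j}c_{ij}|z_\alpha(i)|^2|z_\beta(j)|^2+y^*Cy\Big)M_{\alpha\beta},\qquad y=z_\alpha\circ z_\beta .$$
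Since $|z_\alpha(i)|^2=(\Pi_p)_{ii}/\dim V_p$, the sum equals $\bar c_{pq}$. The term $y^*Cy$ is purely imaginary, because $C$ is real and skew-symmetric. So $\langle\mathcal C(M)_{pq},M_{pq}\rangle=\bar c_{pq}\|M_{pq}\|^2$, and Lemma 5 applies by Assumption 1(ii).

*Conclusion in both cases.* By Lemmas 1 and 5, there is a compact subset $\mathcal K$ of the basin that contains the class of $\bar R$ with probability at least $1-\delta/2$. Take $T$ and $\delta'$ from Lemma 4. Choose $\mu_+$ or $\mu_-$ so that the approximation error above is less than $\delta'/2$ on intervals of length $2T$.

Now fix $\mu$, and apply Theorem 1 with horizon $\max(2T/\mu,1/\delta)$. By dominated convergence over $\theta_0$, its conclusions hold with error less than $\delta'/2$ and probability at least $1-\delta/2$ once $\eta$ is small. Lemma 4 gives the claimed proximity for $t\ge t_0+T/(\varepsilon\eta)$. Since $t_0=o(1/(\varepsilon\eta))$, doubling $T$ absorbs $t_0$.

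Finally, $\|\Psi_s(R)-Re^{s\Omega}\|=\mathcal O(\mu s)$. Decreasing $\mu_-$ if necessary gives the last claim in (b). ∎

### A.8 Proof of Proposition 2

Let $\Omega^0=\lim_{\lambda\to0}\Omega$, which exists by Proposition 1.

*A sufficient condition.* Call a skew-symmetric matrix *good* if it satisfies Assumption 1(i) and the numbers $\kappa_p=\mathrm{Tr}(\Pi_pS^{-2})/\dim V_p$ are distinct.

Good matrices form an open set of full measure. Indeed, the frequencies of a Gaussian skew-symmetric matrix have a density, and its planes are those of a Haar-random frame. Each $\kappa_p-\kappa_q$ is an analytic function of the frame, and it is nonzero when the planes are spanned by consecutive coordinate axes.

Suppose that $\Omega^0$ is good. Then $\Omega$ satisfies Assumption 1(i) for small $\lambda$, and its spin planes converge to those of $\Omega^0$. Since $c_{ij}=\frac\lambda2(\sigma_j^{-2}-\sigma_i^{-2})+\mathcal O(\lambda^2)$,
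$$\bar c_{pq}=\tfrac\lambda2(\kappa_q-\kappa_p)+o(\lambda).$$
Numbering the planes by increasing $\kappa_p$ gives Assumption 1(ii). By Proposition 1(a) and (12), $\Omega$ is analytic in $\lambda\in(0,\sigma_k^2)$. It is not identically zero, so its zeros are isolated.

It remains to prove that $\Omega^0$ is good for almost every $X$. Fix $\Sigma$. The set $\mathcal X=\{X:XX^\top=n\Sigma\}$ is a Stiefel manifold, which is connected because $n>m$. On it, $\Omega^0$ is a polynomial in $X$. If its differential is onto at one point, then it is onto almost everywhere, and preimages of null sets are null. Integrating over $\Sigma$ then proves the claim. We find such a point for each order.

*The fixed order.* Let $Y_b$ be the upper right $k\times(m-k)$ block of $\Sigma_b$. By Proposition 1(a),
$$4B\,\Omega^0=\sum_{b<b'}Y_b\wedge Y_{b'}.$$
Every small skew-symmetric matrix is a sum of $\lfloor k/2\rfloor$ terms $y\wedge y'$ with small $y,y'\in\mathbb R^k$. Fix a unit vector $z\in\mathbb R^{m-k}$. For each term, use three consecutive batches with
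$$Y_b=yz^\top,\qquad y'z^\top,\qquad-(y+y')z^\top.$$
Each triple contributes $y\wedge y'$. Cross terms between triples vanish, because each triple sums to zero.

A batch with $Y_b=yz^\top$ is obtained from the single example $(n_0y/\tau,\ \tau z)$ padded with zeros, where $\tau>0$ is small and fixed. The total second moment of all these examples is small and block diagonal. Its difference from $n\Sigma$ is thus a sum of $m$ matrices $xx^\top$, where each $x$ is supported on the first $k$ or on the last $m-k$ coordinates. Place these $m$ examples, padded with zeros, in the remaining batches. Those batches have $Y_b=0$.

The image of $\mathcal X$ under $\Omega^0$ therefore contains a neighbourhood of zero. Sard's theorem gives a point where the differential is onto.

*Sampling with replacement.* By Proposition 1(b), the entries $\Omega^0_{ij}$ with $i<j$ are sample means of linearly independent quartic forms. Suppose that the differential on $\mathcal X$ is not onto at $X$. By Lagrange multipliers, there are a nonzero form $F$ in their span and a quadratic form $F'$ with $\nabla F(x)=\nabla F'(x)$ at every example $x$.

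By a dimension count, we can choose at most $k(k-1)/2$ points $y$ such that no nonzero form in the span has zero gradient at all of them. By homogeneity we may take these points small. Use all the $y$ and $2y$ as examples, add $m$ examples that complete the second moment to $n\Sigma$, and pad with zeros.

For this dataset, the two equations at $y$ and $2y$ give
$$8\nabla F(y)=2\nabla F'(y)=2\nabla F(y).$$
So $\nabla F(y)=0$ at every chosen point, and hence $F=0$. The differential is therefore onto at this dataset. ∎
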